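\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lint}[1]{[\![#1]\!]}

\title{\bf An interior point trajectory for semidefinite programming\\ that needs only matrix multiplications}
\author{Claude}
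\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior point methods for semidefinite programming solve an increasingly ill-conditioned linear system at every step, and projection methods compute an eigenvalue decomposition. We study a continuous trajectory and a discrete iteration that need neither. The trajectory extends the matrix-free trajectory of Qian, Liao and Sun to the semidefinite cone, and its vector field is polynomial for the scaling power $3/4$. The iteration uses three matrix multiplications per step, in addition to the operators that define the problem. We assume that the objective is linear or convex quadratic, and that the primal and dual problems have optimal solutions with equal values. Strict feasibility, strict complementarity and uniqueness are not assumed. From any positive definite initial point, we show for the trajectory, and for the iteration with any sufficiently small constant step size, that (i) the primal variable converges to the Bregman projection of the initial point onto the optimal set, which is an optimal solution of maximal rank; (ii) the multiplier converges to a dual optimal solution; and (iii) both converge, without averaging, at a rate $O(t^{-\theta})$ for some $\theta>0$. The exponent depends on the instance, and an example shows that this dependence is unavoidable. The classical convergence argument for Bregman methods fails on the semidefinite cone. It is replaced by an expansion property of definable families of convex sets.
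\end{abstract}

\section{Introduction}

Let $\Sn$ be the space of real symmetric $n\times n$ matrices, with $\ip{X}{Z}=\tr(XZ)$. This paper concerns the semidefinite program
\begin{equation}\tag{P}\label{P}
\begin{array}{rl}
\min & f(X)=\ip{C}{X}+\frac12\ip{X}{\Q X}\\[1mm]
{\rm s.t.} & \A X=b,\quad X\succeq0,
\end{array}
\end{equation}
where $\A:\Sn\to\R^m$ is linear and $\Q$ is a self-adjoint positive semidefinite operator on $\Sn$. The choice $\Q=0$ gives linear semidefinite programming. The Lagrangian dual problem is
\begin{equation}\tag{D}\label{D}
\max_{y\in\R^m}\ \inf_{X\succeq0}\ \{f(X)+y^T(\A X-b)\}.
\end{equation}

For convex programs over the nonnegative orthant, Qian, Liao and Sun \cite{QLS} avoid the linear systems of interior point methods by keeping $x$ positive and leaving the equality constraints to an augmented Lagrangian. In their ordinary differential equation (ODE), the $i$th component of the gradient is scaled by $x_i^{2\gamma}$, where $\frac12\le\gamma<1$. They prove that $x(t)$ tends to an optimal solution of maximal support, and that the multiplier converges under strict complementarity. They leave open the construction of a convergent discrete algorithm.

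Such a method is needed most in semidefinite programming. There the linear systems are usually dense, strict complementarity can fail even for a linear objective, and first-order methods typically decompose an $n\times n$ matrix at each step. We show that linear systems and decompositions can both be avoided without imposing any regularity beyond the existence of a primal-dual solution.

Put $g(s)=e^{-s}$ if $\gamma=\frac12$, and $g(s)=s^{-1/(2\gamma-1)}$ for $s>0$ if $\frac12<\gamma<1$. Scalar functions act on symmetric matrices through their eigenvalues. Given $\sigma_1,\sigma_2>0$, $X^0\succ0$ and $y^0\in\R^m$, we study the ODE system
\begin{equation}\label{ode}
\left\{
\begin{array}{ll}
\dfrac{dS}{dt}=\nabla f(X)+\A^*y+\sigma_1\A^*(\A X-b),\quad X=g(S),\quad & S(0)=S^0=g^{-1}(X^0),\\[3mm]
\dfrac{dy}{dt}=\sigma_2(\A X-b), & y(0)=y^0.
\end{array}\right.
\end{equation}
When all matrices involved are diagonal, this is the system of \cite{QLS} up to a rescaling of $t$ and $\sigma_2$. The value $\gamma=\frac34$, which is used in the experiments of \cite{QLS}, is special. With $W=S^{-1}$, the first equation becomes
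\[
\frac{dW}{dt}=-W\,[\nabla f(X)+\A^*y+\sigma_1\A^*(\A X-b)]\,W,\qquad X=W^2,
\]
and the vector field is a polynomial in $(W,y)$. For this value of $\gamma$ we also study the iteration
\begin{equation}\label{alg}
\left\{
\begin{array}{l}
S^{k+1}=S^k+\tau\,[\nabla f(X^k)+\A^*y^k+\sigma_1\A^*(\A X^k-b)],\\[1mm]
W^{k+1}=2W^k-W^kS^{k+1}W^k,\qquad X^{k+1}=W^{k+1}W^{k+1},\\[1mm]
y^{k+1}=y^k+\tau\sigma_2(\A X^{k+1}-b).
\end{array}\right.
\end{equation}
Here $\tau>0$ is a constant step size, $S^0\succ0$, $W^0=(S^0)^{-1}$ and $X^0=W^0W^0$. For instance, all three initial matrices may equal $I$. One step costs three matrix multiplications and one application of each of $\A$, $\A^*$ and $\Q$.

Our main result is Theorem \ref{main}. Suppose that (\ref{P}) and (\ref{D}) have optimal solutions with equal values. Then every solution of (\ref{ode}) satisfies
\[
\|X(t)-\bar X\|+\|y(t)-\bar y\|=O(t^{-\theta})
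\]
for some instance-dependent $\theta>0$. The vector $\bar y$ solves (\ref{D}), and $\bar X$ is the maximal rank solution of (\ref{P}) given by (\ref{Xbar}) below. The same holds for the iterates of (\ref{alg}), with $k$ in place of $t$, when $\tau$ is below a threshold that depends on the data, on $\sigma_1,\sigma_2$ and on the initial point.

The components of the two methods are known. The first equation of (\ref{ode}) is a mirror descent flow \cite{NY83,ABB04} for the augmented Lagrangian. Its kernel is the von Neumann entropy if $\gamma=\frac12$, and otherwise one of the matrix power regularizers of Allen-Zhu, Liao and Orecchia \cite{ALO15}. The update of $W$ in (\ref{alg}) is one step of the inversion method of Schulz \cite{Schulz33}. With an exact inverse in its place, (\ref{alg}) would be a Bregman primal-dual method of the kind for which Chambolle and Pock \cite{CP16} proved ergodic rates.

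The convergence of the iterates themselves is a different matter. Euclidean splitting methods converge under our assumption \cite{CP11}, but they project onto the cone. Kang et al.\ \cite{KHGY25} approximate this projection by a sequence of matrix multiplications. The factorization of Burer and Monteiro \cite{BM03} avoids projections at the price of nonconvex subproblems. Jiang and Vandenberghe \cite{JV22} use a logarithmic barrier kernel and Cholesky factorizations. Ding and Yang \cite{DY26} obtain global linear convergence for a triangular log-det method when a strictly complementary solution exists. For Bregman proximal augmented Lagrangian methods with solutions on the boundary, Laude \cite{Laude26} proves the optimality of cluster points. Feasible mirror trajectories with a linear objective are central paths \cite{ISC99}, and central paths converge because they are semialgebraic or definable curves \cite{HKR02,GP02}. That argument does not apply to (\ref{ode}), whose solutions are infeasible and can oscillate.

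The proof in \cite{QLS} does not extend either. Like most convergence proofs for Bregman methods, it uses the implication that $x\to x'$ forces the Bregman distance $D(x',x)$ to tend to zero. Pauwels \cite{Pauwels24} showed that, on a compact domain, the Bregman function axioms, which include this implication, can hold only if the domain is a polytope. For $\gamma=\frac34$ and the distance (\ref{breg}) below, the failure is explicit:
\[
S=\begin{pmatrix}2&s\\ s&s^2\end{pmatrix},\qquad
X=S^{-2}\to X'=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad D(X',X)\to1\qquad(s\to\infty).
\]
A decreasing potential function and optimal cluster points therefore do not suffice.

Our argument is guided by a mechanical picture. The integral of $y-\bar y$ moves like a particle in a convex container that grows with time, and a particle loses energy against receding walls. The containers form a definable family, although the path of the particle need not be definable. We deduce that, after a small thickening, they expand in every direction at a polynomial rate (Lemma \ref{expand}). The damping in (\ref{ode}) pays for the thickening. A virial identity, as in classical mechanics, then turns the expansion into decay of the potential function. We know of no earlier interior iteration for (\ref{P}) that uses a fixed number of matrix multiplications per step and has been proved to converge under our assumption alone.

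Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $\ball$ is the closed unit ball. The letter $c$ denotes positive constants that may change from line to line and do not depend on the time or the iteration counter.

Section 2 introduces the potential function and isolates the properties of the trajectory that are needed later. Section 3 establishes the same properties for the iteration. Section 4 treats the averaged multiplier, and Section 5 proves convergence. Section 6 gives an example on the exponent, and Section 7 concludes.

\section{Properties of the solution trajectory of the ODE system (\ref{ode})}

The following assumption is in force throughout. No rank condition is placed on $\A$.

\begin{assumption}\label{kkt}
The optimal sets $\X^*$ of (\ref{P}) and $\Y^*$ of (\ref{D}) are nonempty, and the two problems have the same optimal value $f^*$.
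\end{assumption}

For $x\ge0$, let $\eta(x)=x\ln x-x$ if $\gamma=\frac12$, and $\eta(x)=-x^{2-2\gamma}/(2-2\gamma)$ otherwise. Put $\psi(X)=\tr\eta(X)$. If $X=g(S)$, then $\nabla\psi(X)=-S$. The Bregman distance of $\psi$ is therefore
\begin{equation}\label{breg}
D(X',X)=\psi(X')-\psi(X)+\ip{S}{X'-X},\qquad X'\succeq0,\quad X=g(S).
\end{equation}

\begin{lemma}\label{kernel}
(a) On every bounded convex set of positive semidefinite matrices, $\psi$ is H\"older continuous and strongly convex. In particular, $\|X'-X\|^2\le cD(X',X)$ on such a set.

(b) Fix $X'\succeq0$. If $D(X',X)$ stays bounded, then $\|X\|\le c$, $S\succeq-cI$ and $|\ip{S}{X'}|\le c$.
\end{lemma}

\begin{proof}
(a) On a bounded interval, $\eta$ is H\"older continuous and $\eta(x)-\kappa x^2$ is convex for some $\kappa>0$. Eigenvalues are Lipschitz functions of the matrix, and the trace of a convex function is convex.

(b) We have $D(X',X)=\psi(X')+\ip{S}{X'}+\tr\omega(X)$, where $\omega(x)=x$ if $\gamma=\frac12$, and $\omega(x)=\frac{2\gamma-1}{2-2\gamma}x^{2-2\gamma}$ otherwise. Let $\lambda=\|X\|_2$. Then $S\succeq g^{-1}(\lambda)I$, so
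\[
D(X',X)\ge\psi(X')+g^{-1}(\lambda)\tr X'+\omega(\lambda).
\]
The right-hand side tends to $+\infty$ with $\lambda$. This bounds $X$, and it bounds $S$ and $\ip{S}{X'}$ from below. The upper bound on $\ip{S}{X'}$ follows from $\omega\ge0$.
\end{proof}

The function $D(\cdot,X^0)$ is continuous and strictly convex. Its level sets are bounded because it has the unique minimizer $X^0$. Hence we may define
\begin{equation}\label{Xbar}
\bar X=\argmin_{X\in\X^*}D(X,X^0).
\end{equation}
We also put
\[
Z(y)=\nabla f(\bar X)+\A^*y,\qquad \B=(\Q+\sigma_1\A^*\A)^{1/2},\qquad
\Delta_y(X)=\ip{Z(y)}{X}+\|\B(X-\bar X)\|^2 .
\]
By the optimality conditions, $\Y^*=\{y\mid Z(y)\succeq0,\ \ip{Z(y)}{\bar X}=0\}$. For $\bar y\in\Y^*$, direct calculation gives
\begin{gather}
f(X)+\bar y^T(\A X-b)-f^*=\ip{Z(\bar y)}{X}+\tfrac12\ip{X-\bar X}{\Q(X-\bar X)},\label{gap}\\
\nabla f(X)+\A^*y+\sigma_1\A^*(\A X-b)=Z(\bar y)+\A^*(y-\bar y)+\B^2(X-\bar X),\label{field}\\
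\sigma_1\|\A X-b\|^2\le\|\B(X-\bar X)\|^2.\label{res}
\end{gather}
Thus $\Delta_{\bar y}$ is nonnegative on the semidefinite cone, and its zeros in the cone form $\X^*$.

\begin{theorem}\label{exist}
The ODE system (\ref{ode}) has a unique solution on $[0,+\infty)$. For all $X'\in\X^*$ and $\bar y\in\Y^*$,
\begin{equation}\label{lyap}
\frac{d}{dt}\Big[D(X',X)+\frac1{2\sigma_2}\|y-\bar y\|^2\Big]=-\Delta_{\bar y}(X).
\end{equation}
\end{theorem}

\begin{proof}
The right-hand side of (\ref{ode}) is smooth on the open set where $g(S)$ is defined, so there is a unique maximal solution. By (\ref{breg}), $\frac d{dt}D(X',X)=\ip{dS/dt}{X'-X}$. Insert (\ref{field}) and use $\ip{Z(\bar y)}{X'}=0$ and $\B(X'-\bar X)=0$. The result is $-\Delta_{\bar y}(X)-(y-\bar y)^T(\A X-b)$, which gives (\ref{lyap}).

By (\ref{lyap}) and Lemma \ref{kernel}(b), $X$ and $y$ are bounded. Hence $dS/dt$ is bounded and $S\succeq g^{-1}(c)I$. On a bounded time interval the solution thus stays in a compact subset of the domain, so it exists for all $t\ge0$.
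\end{proof}

Fix $y^\circ\in\Y^*$ and put
\[
V^\circ=D(\bar X,X^0)+\frac{\|y^0-y^\circ\|^2}{2\sigma_2},\qquad
\Omega=y^\circ+\sqrt{2\sigma_2V^\circ}\,\ball,\qquad \Y_0=\Y^*\cap\Omega .
\]
The projection onto $\Y^*$ is nonexpansive and fixes $y^\circ$, so it maps $\Omega$ into $\Y_0$.

The next definition allows us to treat (\ref{ode}) and (\ref{alg}) together. Consider functions $S(t)$, $y(t)\in\Omega$ and $e(t)\ge0$ of $t>0$, where $S$ and $e$ are piecewise continuous, $y$ is Lipschitz, and $X(t)=g(S(t))$ is defined. For $\bar y\in\Y_0$, define the potential function
\begin{equation}\label{V}
V_{\bar y}(t)=D(\bar X,X(t))+\frac1{2\sigma_2}\|y(t)-\bar y\|^2+\frac16e(t)
\end{equation}
and the integrals
\begin{equation}\label{dz}
\delta(t)=\int_0^t(y(s)-\bar y)\,ds,\qquad \zeta(t)=\int_0^t\B(X(s)-\bar X)\,ds .
\end{equation}

\begin{definition}\label{diss}
The curve $(S,y,e)$ is \emph{dissipative} if there is a constant $c$ such that the following hold for all $\bar y\in\Y_0$.
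\begin{itemize}
\item[(C1)] For $t'\ge t>0$, we have $V_{\bar y}(t)\le c$ and
\[
V_{\bar y}(t')+\int_{t+1}^\infty\big(\Delta_{\bar y}(X(s))+e(s)\big)\,ds\le cV_{\bar y}(t).
\]
\item[(C2)] $\|dy/dt-\sigma_2(\A X-b)\|\le ce$ almost everywhere.
\item[(C3)] For each $t>0$ there are $\tilde t\in[t,t+1]$, $\tilde\delta$ and $\tilde\zeta$ with $\|\tilde\delta-\delta(t)\|+\|\tilde\zeta-\zeta(t)\|\le c$ and
\[
S(t)=S^0+\tilde tZ(\bar y)+\A^*\tilde\delta+\B\tilde\zeta .
\]
\end{itemize}
\end{definition}

By Theorem \ref{exist} and (\ref{field}), the solution of (\ref{ode}) is dissipative with $e=0$.

\section{Properties of the iteration (\ref{alg})}

In this section $\gamma=\frac34$, so $\psi(X)=-2\tr X^{1/2}$. For $Y=S^{-1}\succ0$ and $Y'\succeq0$, formula (\ref{breg}) becomes
\begin{equation}\label{Dsq}
D(Y'^2,Y^2)=\|S^{1/2}(Y'-Y)\|^2 .
\end{equation}
The error of a Schulz step has the same form. For this reason one such step per iteration is enough. We write
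\[
Y^k=(S^k)^{-1},\qquad \tilde X^k=Y^kY^k,\qquad F^k=Y^k-W^k,\qquad e_k=\tr F^k,
\]
\[
V^k_{\bar y}=D(\bar X,\tilde X^k)+\frac1{2\sigma_2}\|y^k-\bar y\|^2+\frac16e_k .
\]

\begin{theorem}\label{discrete}
There is $\tau_0\in(0,\frac16]$, depending on the data, on $\sigma_1,\sigma_2$ and on the initial point, with the following property. If $0<\tau\le\tau_0$, then for every $k\ge0$,
\begin{equation}\label{ind}
S^k\succ0,\qquad 0\preceq F^k\preceq\tfrac18Y^k,\qquad V^k_{y^\circ}\le V^\circ,
\end{equation}
and for every $\bar y\in\Y_0$,
\begin{equation}\label{dlyap}
V^{k+1}_{\bar y}\le V^k_{\bar y}-\frac\tau4\big(\Delta_{\bar y}(\tilde X^{k+1})+e_{k+1}\big).
\end{equation}
In particular, $W^k$ and $X^k$ are positive definite.
\end{theorem}

\begin{proof}
Since $F^0=0$, (\ref{ind}) holds for $k=0$. Assume that it holds for $k$. In this proof, the constants are independent of $k$, of $\tau\le\frac16$ and of $\bar y\in\Y_0$. By (\ref{ind}) and Lemma \ref{kernel}(b), we have $y^k\in\Omega$, and $Y^k$ and $W^k$ are bounded. Hence $\|S^{k+1}-S^k\|\le c\tau$ and $S^k\succeq I/c$. For small $\tau_0$ it follows that
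\begin{equation}\label{ratio}
\tfrac78S^k\preceq S^{k+1}\preceq\tfrac98S^k .
\end{equation}

We first estimate the inversion error. The update of $W$ gives
\[
F^{k+1}=(Y^{k+1}-W^k)S^{k+1}(Y^{k+1}-W^k)\succeq0 .
\]
With $R=(S^{k+1})^{1/2}$, this reads $RF^{k+1}R=(I-RW^kR)^2$. By (\ref{ind}) and (\ref{ratio}), the eigenvalues of $RW^kR$ lie in $[\frac{49}{64},\frac98]$. Therefore $F^{k+1}\preceq\frac18Y^{k+1}$. It also follows that
\begin{equation}\label{shadow}
\|X^j-\tilde X^j\|\le2\|Y^j\|_2\|F^j\|\le ce_j,\qquad j=k,\ k+1 .
\end{equation}
Put $d_k=D(\tilde X^{k+1},\tilde X^k)$. By (\ref{ind}), $\tr(F^kS^kF^k)\le e_k/8$. Together with (\ref{Dsq}) and (\ref{ratio}), this yields
\begin{equation}\label{erec}
e_{k+1}=\|R(Y^{k+1}-Y^k+F^k)\|^2\le\tfrac94\big(d_k+\tfrac18e_k\big)\le3d_k+\tfrac12e_k .
\end{equation}

Next put $\xi^j=\tilde X^j-\bar X$ and $v^j=y^j-\bar y$. From (\ref{breg}), (\ref{field}) and (\ref{shadow}),
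\begin{align*}
D(\bar X,\tilde X^{k+1})-D(\bar X,\tilde X^k)&=-\ip{S^{k+1}-S^k}{\xi^{k+1}}-d_k\\
&\le-\tau\ip{Z(\bar y)}{\tilde X^{k+1}}-\tau(v^k)^T\A\xi^{k+1}-\tau\ip{\B\xi^k}{\B\xi^{k+1}}+c\tau e_k-d_k .
\end{align*}
By Lemma \ref{kernel}(a),
\[
-\ip{\B\xi^k}{\B\xi^{k+1}}\le-\tfrac12\|\B\xi^{k+1}\|^2+\tfrac12\|\B(\xi^{k+1}-\xi^k)\|^2\le-\tfrac12\|\B\xi^{k+1}\|^2+cd_k .
\]
If $\tau_0\sigma_2\le\sigma_1/2$, then (\ref{res}) and (\ref{shadow}) give
\[
\frac{\|v^{k+1}\|^2-\|v^k\|^2}{2\sigma_2}\le\tau(v^k)^T\A\xi^{k+1}+\frac\tau4\|\B\xi^{k+1}\|^2+c\tau e_{k+1}.
\]
Adding these estimates, we obtain
\[
V^{k+1}_{\bar y}-V^k_{\bar y}\le-\frac\tau4\Delta_{\bar y}(\tilde X^{k+1})-(1-c\tau)d_k+c\tau(e_k+e_{k+1})+\frac{e_{k+1}-e_k}6 .
\]
Choose $\tau_0$ with $c\tau_0\le\frac1{24}$. By (\ref{erec}), $(1-c\tau)d_k\ge\frac34d_k\ge\frac14e_{k+1}-\frac18e_k$. The last three terms therefore sum to at most $-e_{k+1}/24\le-\tau e_{k+1}/4$. This proves (\ref{dlyap}). Taking $\bar y=y^\circ$ completes the induction.
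\end{proof}

\begin{corollary}\label{interp}
Let $0<\tau\le\tau_0$. On $((k-1)\tau,k\tau]$, $k\ge1$, put $S(t)=S^k$ and $e(t)=e_k$, and let $y(t)$ interpolate linearly between $y^{k-1}$ and $y^k$. Then $(S,y,e)$ is dissipative. Moreover, the average $\hat X^k=\frac1k\sum_{j=1}^kX^j$ satisfies
\[
\|\A\hat X^k-b\|+|f(\hat X^k)-f^*|\le\frac c{\tau k}.
\]
\end{corollary}

\begin{proof}
On the $k$th interval, $X(t)=\tilde X^k$, so (C2) follows from (\ref{shadow}). By (\ref{shadow}) and Lemma \ref{kernel}(a),
\[
\|y^k-y^{k-1}\|^2\le c\big(D(\bar X,\tilde X^k)+e_k\big).
\]
Hence the values of $V_{\bar y}$ on this interval agree with $V^k_{\bar y}$ up to a bounded factor. Summing (\ref{dlyap}) now gives (C1).

By (\ref{field}), the identity in (C3) holds with
\[
\tilde t=k\tau,\qquad \tilde\delta=\tau\sum_{j=0}^{k-1}(y^j-\bar y),\qquad \tilde\zeta=\tau\sum_{j=0}^{k-1}\B(X^j-\bar X).
\]
These sums differ from $\delta(t)$ and $\zeta(t)$ by bounded end terms and by at most $c\tau\sum_je_j$, which is finite by (\ref{dlyap}).

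Finally, $\A\hat X^k-b=(y^k-y^0)/(\sigma_2\tau k)$. By convexity, (\ref{shadow}) and (\ref{dlyap}), we have $\Delta_{\bar y}(\hat X^k)\le c/(\tau k)$. The bound on the objective follows from (\ref{gap}).
\end{proof}

\section{Optimality of the averaged multiplier}

From now on, $(S,y,e)$ is any dissipative curve, and $\frac12\le\gamma<1$. By (C1) and Lemma \ref{kernel}(b), $X(t)$ is bounded. Put
\[
w(t)=\frac1t\int_0^ty(s)\,ds,\qquad
\phi(X)=D(X,X^0)-D(\bar X,X^0)=\psi(X)-\psi(\bar X)+\ip{S^0}{X-\bar X}.
\]
We need the {\L}ojasiewicz inequality.

\begin{lemma}[{\cite[Section 2.6]{BCR98}}]\label{loj}
Let $u_1,u_2$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $u_2$ vanishes wherever $u_1$ does. Then $|u_2|\le c|u_1|^\alpha$ on this set for some $c,\alpha>0$.
\end{lemma}

\begin{theorem}\label{avg}
The average $w(t)$ converges to a point of $\Y_0$. There is $\alpha\in(0,\frac12]$ such that, for $t\ge2$,
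\begin{equation}\label{holder}
\dist(w(t),\Y^*)\le ct^{-\alpha},\qquad \int_t^\infty\max\{-\phi(X(s)),0\}\,\frac{ds}s\le ct^{-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Take any $\bar y\in\Y_0$. By (C1) and the Cauchy--Schwarz inequality, $\|\zeta(t)\|\le c\sqrt t$. Since $tZ(w(t))=tZ(\bar y)+\A^*\delta(t)$, condition (C3) gives $\|tZ(w(t))-S(t)\|\le c\sqrt t$. By Lemma \ref{kernel}(b), the function
\[
u_1(y)=\max\{-\lambda_{\min}(Z(y)),0\}+|\ip{Z(y)}{\bar X}|
\]
satisfies $u_1(w(t))\le ct^{-1/2}$. Its zero set is $\Y^*$, so Lemma \ref{loj}, applied on $\Omega$, gives the first inequality in (\ref{holder}).

All cluster points of $w$ therefore lie in $\Y_0$. Let $y^{(1)}$ and $y^{(2)}$ be two of them, and put $q=y^{(1)}-y^{(2)}$. Then
\[
q^T(\A X-b)=\ip{Z(y^{(1)})}{X}-\ip{Z(y^{(2)})}{X}.
\]
By (C1) and (C2), $q^T\,dy/dt$ is integrable. Thus $q^Ty(t)$ converges, and so does $q^Tw(t)$. Hence $q^Ty^{(1)}=q^Ty^{(2)}$, which means $q=0$. (This is the usual ergodic form of Opial's argument; see \cite{Passty79}.)

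By (\ref{Xbar}), $\phi\ge0$ on $\X^*$. The H\"older continuity of $\phi$ and Lemma \ref{loj}, applied to $\Delta_{\bar y}$ and $\dist(\cdot,\X^*)$, give $-\phi(X(s))\le c\Delta_{\bar y}(X(s))^\alpha$ for all small $\alpha>0$. By H\"older's inequality and (C1),
\[
\int_t^\infty\Delta_{\bar y}(X(s))^\alpha\,\frac{ds}s\le\Big(\int_t^\infty\Delta_{\bar y}(X(s))\,ds\Big)^\alpha\Big(\int_t^\infty s^{-1/(1-\alpha)}\,ds\Big)^{1-\alpha}\le ct^{-\alpha}.\qedhere
\]
\end{proof}

\section{Convergence of the trajectory and of the iteration}

We now fix $\bar y=\lim_{t\to\infty}w(t)$. We write $\bar Z=Z(\bar y)$, $V=V_{\bar y}$ and $\Delta=\Delta_{\bar y}$, and we use this $\bar y$ in (\ref{dz}). For $U\in\Sn$, define
\begin{equation}\label{Psi}
\Psi(U)=\sup_{X\succeq0}\ \{\ip{U}{\bar X-X}-\phi(X)\}.
\end{equation}
This function is convex and lower semicontinuous. It is nonincreasing in the direction $\bar Z$, because $\ip{\bar Z}{\bar X-X}\le0$ for $X\succeq0$. If $X=g(S)$, then $X$ attains the supremum for $U=S-S^0$, and
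\begin{equation}\label{three}
\Psi(S-S^0)=\ip{S-S^0}{\bar X-X}-\phi(X)=D(\bar X,X).
\end{equation}
The containers mentioned in the introduction are the sets
\[
K(t,M)=\big\{(\delta,\zeta)\in\R^m\times\Sn\ \big|\ \Psi(t\bar Z+\A^*\delta+\B\zeta)\le M,\ \ \|\delta\|\le t\sqrt M,\ \ \|\zeta\|\le\sqrt{tM}\big\}.
\]
They are compact and convex, and they increase with $t$ and with $M$. Let $d$ be the dimension of $\R^m\times\Sn$.

A set or a function is \emph{definable} if it can be described by a first-order formula built from real polynomial inequalities and the exponential function. Eigenvalues, logarithms and real powers are definable. Hence so are $\psi$, $\Psi$ and the family $K(t,M)$. By Wilkie's theorem \cite{Wilkie96}, the definable sets form an o-minimal structure. We use the following standard consequences.

\begin{lemma}[{\cite[Chapters 3 and 6]{vdD98}}]\label{omin}
(a) A definable subset of $\R$ is a finite union of points and intervals.

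(b) A definable family of nonempty sets has a definable selection.

(c) Let $u(t,M)$ be a definable real function. There is an integer $l$ such that, for each $M$, the domain of $u(\cdot,M)$ splits into at most $l$ points and intervals on which $u(\cdot,M)$ is continuous and monotone. In particular, a definable function on a half-line $(t_0,+\infty)$ has a limit in $[-\infty,+\infty]$ at $+\infty$.
\end{lemma}

Fix $M_0>0$. Call a pair $(t,M)$ \emph{admissible} if $t^{-1/2}\le M\le M_0$ and $K(t,M/4)\ne\emptyset$.

\begin{lemma}\label{expand}
For every $N\ge2$ there are $\Lambda>1$, $t_N>0$ and a definable map $a(t,M)$ such that
\begin{equation}\label{incl}
N\,K(t,M)+a(t,M)\subseteq K(\Lambda t,2M)+(\Lambda t)^{1/4}\ball
\end{equation}
for all admissible pairs $(t,M)$ with $t\ge t_N$.
\end{lemma}

\begin{proof}
We first choose $\Lambda$. Let $T$ be any lower triangular $d\times d$ matrix with $\|T\|_2\le2d$ and diagonal entries in $[0,2^{-1/4}]$. Split $T$ into its diagonal and strictly triangular parts and expand $T^j$. Products with $d$ or more strictly triangular factors vanish, so
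\[
\|T^j\|_2\le\sum_{i=0}^{d-1}\binom ji(2d+1)^i\,2^{-(j-i)/4}.
\]
Fix $j\ge1$ such that the right-hand side is less than $1/(Nd)$, and put $\Lambda=2^j$.

The admissible pairs for which no vector $a$ satisfies (\ref{incl}) form a definable set. By Lemma \ref{omin}(b), it suffices to show that $t$ is bounded on this set. Suppose that it is not. By Lemma \ref{omin}(a) and (b), there is a definable function $M(t)$ such that $(t,M(t))$ belongs to the set for all large $t$. The rest of the proof concerns large $t$ only.

The ratio $M(2t)/M(t)$ has a limit. Since $t^{-1/2}\le M(t)\le M_0$, this limit lies in $[2^{-1/2},1]$. Hence
\begin{equation}\label{Mratio}
M(2t)\ge\tfrac58M(t),\qquad M(\Lambda t)\le2M(t).
\end{equation}
Put $\hat K(t)=K(t,M(t))+t^{1/4}\ball$. The midpoint of a point of $K(t,M/4)$ and a point of $K(t,M)$ lies in $K(t,5M/8)$. By admissibility and (\ref{Mratio}), it follows that $\hat K(2t)$ contains a translate of $\frac12\hat K(t)$.

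By John's theorem \cite{John48} and Lemma \ref{omin}(b), there are definable maps $z(t)$ and $G(t)$ with
\begin{equation}\label{john}
z(t)+G(t)\ball\subseteq\hat K(t)\subseteq z(t)+d\,G(t)\ball,\qquad G(t)=R(t)\diag(\ell_1(t),\dots,\ell_d(t)).
\end{equation}
Here $R(t)$ is orthogonal and $\ell_1(t)\ge\dots\ge\ell_d(t)\ge t^{1/4}/d$. A translate of $\frac12G(t)\ball$ lies in $d\,G(2t)\ball$. Both sets are convex and symmetric about the origin, so the translation can be omitted. Thus $\|G(2t)^{-1}G(t)\|_2\le2d$. By Lemma \ref{omin}(c), the limit
\[
T=\lim_{t\to\infty}G(2t)^{-1}G(t)
\]
exists, and $\|T\|_2\le2d$.

The $(i,k)$ entry of $G(2t)^{-1}G(t)$ is
\[
\big(R(2t)^TR(t)\big)_{ik}\ \frac{\ell_k(t)}{\ell_i(2t)} .
\]
The bounded definable map $R(t)$ converges, so $R(2t)^TR(t)\to I$. The ratio $\ell_i(t)/\ell_i(2t)$ also has a limit. This limit is at most $2^{-1/4}$, since otherwise the bound $\ell_i(t)\ge t^{1/4}/d$ would fail after sufficiently many doublings of $t$. For $k>i$ we have $\ell_k\le\ell_i$, so the $(i,k)$ entry tends to zero. Therefore $T$ is lower triangular with diagonal entries in $[0,2^{-1/4}]$.

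It follows that $G(\Lambda t)^{-1}G(t)\to T^j$, and hence $Nd\,G(t)\ball\subseteq G(\Lambda t)\ball$ for large $t$. By (\ref{john}), a translate of $N\hat K(t)$ lies in $\hat K(\Lambda t)$. By (\ref{Mratio}), this gives (\ref{incl}) for the pair $(t,M(t))$, a contradiction.
\end{proof}

\begin{theorem}\label{decay}
Along every dissipative curve, $V(t)=O(t^{-2\theta})$ for some $\theta>0$.
\end{theorem}

\begin{proof}
Write $\xi=X-\bar X$ and $r=\A X-b$. By (\ref{res}), $\|r\|\le c\|\B\xi\|$. Put
\[
J=-\delta^Tr-\ip{\zeta}{\B\xi},\qquad E(t)=V(t)+\frac{\|\delta(t)\|^2}{t^2}+\frac{\|\zeta(t)\|^2}t .
\]
For arbitrary $t'$, $\delta'$ and $\zeta'$,
\begin{equation}\label{pair}
\ip{t'\bar Z+\A^*\delta'+\B\zeta'}{\bar X-X}=-t'\ip{\bar Z}{X}-\delta'^Tr-\ip{\zeta'}{\B\xi}.
\end{equation}
Combining this with (C3) and (\ref{three}), we get
\begin{equation}\label{DJ}
D(\bar X,X)+\phi(X)\le J+c\|\B\xi\| .
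\end{equation}

Let $s\ge t\ge2$. By (C1), $\|y(s)-\bar y\|^2\le cV(t)$. By (C1), and by Lemma \ref{kernel}(a) on $[t,t+1]$, we also have $\int_t^\infty\|\B\xi\|^2\le cV(t)$. Therefore
\[
\|\delta(s)\|\le\|\delta(t)\|+cs\sqrt{V(t)},\qquad \|\zeta(s)\|\le\|\zeta(t)\|+c\sqrt{sV(t)},
\]
and so
\begin{equation}\label{quasi}
E(s)\le cE(t),\qquad s\ge t\ge2 .
\end{equation}
In particular, $E$ is bounded on $[2,+\infty)$.

Let $N\ge2$ and $H\ge1$ be numbers to be chosen later. Below, $c$ is independent of $N$ and $H$, while $c_N$ may depend on $N$ but not on $H$. Fix $t\ge2$, take $\alpha$ from Theorem \ref{avg}, and put
\[
\mu=\max\{E(t),t^{-\alpha}\},\qquad \lint{u}=\int_{2t}^{2t\exp H}u(s)\,\frac{ds}s .
\]
Then $\lint{1}=H$ and $\mu\le c$. Since $\alpha\le\frac12$, we have $\sqrt{s\mu}\ge s^{1/4}\ge1$ for $s\ge t$. By (C1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{basic}
\lint{s(\Delta(X)+e)}\le c\mu,\qquad \lint{\sqrt{s\mu}\,\|\B\xi\|}\le c\mu\sqrt H .
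\end{equation}

\emph{Step 1: an estimate for $\lint{J}$.}
Let $M=c_0\mu$, where $c_0\ge1$ is a sufficiently large constant, independent of $t$, $N$ and $H$. For $s\ge t$, let $(\tilde\delta,\tilde\zeta)$ be the point given by (C3) at time $s$. By (\ref{three}), (\ref{quasi}) and the monotonicity of $\Psi$ in the direction $\bar Z$, this point belongs to $K(2s,M/4)$. Thus $(2s,M)$ is admissible, for an $M_0$ that does not depend on $t$.

Assume that $t\ge t_N$, and write $a(2s,M)=(a_1(s),a_2(s))$. By Lemma \ref{expand}, there is $(\delta',\zeta')\in K(2\Lambda s,2M)$ with
\[
\|\delta'-N\delta(s)-a_1(s)\|+\|\zeta'-N\zeta(s)-a_2(s)\|\le c_Ns^{1/4}\le c_N\sqrt{s\mu}.
\]
The norm bounds in the definition of $K$, together with (\ref{quasi}), then give
\[
\|a_1(s)\|\le c_Ns\sqrt\mu,\qquad \|a_2(s)\|\le c_N\sqrt{s\mu}.
\]
Now use $X(s)$ as a test point in (\ref{Psi}) for $U=2\Lambda s\bar Z+\A^*\delta'+\B\zeta'$. By (\ref{pair}),
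\[
2M\ge-2\Lambda s\ip{\bar Z}{X}+NJ-a_1^Tr-c_N\sqrt{s\mu}\,\|\B\xi\|-\phi(X).
\]
By (\ref{DJ}), $\phi(X)\le J+c\|\B\xi\|$. Hence
\begin{equation}\label{key}
(N-1)J\le2M+a_1^Tr+c_N\big(s\Delta(X)+\sqrt{s\mu}\,\|\B\xi\|\big).
\end{equation}

The term $a_1^Tr$ need not be small pointwise, but its integral is. By Lemma \ref{omin}(c), each coordinate of $a_1(s)/s$ consists of a number of monotone pieces that is bounded independently of $M$. The total variation of $a_1(s)/s$ on $[t,+\infty)$ is therefore at most $c_N\sqrt\mu$. By (C2), $\sigma_2r$ differs from $\frac d{ds}(y-\bar y)$ by at most $ce$, and $\|y-\bar y\|\le c\sqrt\mu$ on this half-line. Integration by parts and (\ref{basic}) give $|\lint{a_1^Tr}|\le c_N\mu$. Integrating (\ref{key}), we obtain
\begin{equation}\label{Jest}
\lint{J}\le\frac{c\mu H}{N-1}+c_N\mu\sqrt H .
\end{equation}

\emph{Step 2: the components of the energy.}
By (\ref{DJ}), (\ref{holder}) and (\ref{basic}),
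\begin{equation}\label{Dest}
\lint{D(\bar X,X)}\le\lint{J}+c\mu\sqrt H .
\end{equation}
Next put $\Gamma=(w-\bar y)^T(y-\bar y)-\frac12\|w-\bar y\|^2$. Since $w-\bar y=\delta/s$ and $s\,dw/ds=y-w$, we have the virial identity
\[
s\frac{d\Gamma}{ds}=\|y-w\|^2+\delta^T\frac{dy}{ds}.
\]
For $s\ge t$, (\ref{quasi}) gives $|\Gamma|\le c\mu$, $\|\delta\|\le cs\sqrt\mu$ and $\|\zeta\|\le c\sqrt{s\mu}$. Also $-\delta^Tr=J+\ip{\zeta}{\B\xi}$. Using (C2) and (\ref{basic}), we find
\begin{equation}\label{yest}
\lint{\|y-w\|^2}\le\sigma_2\lint{J}+c\mu\sqrt H .
\end{equation}
Finally,
\[
\frac d{ds}\frac{\|\zeta\|^2}s=\frac{2\ip{\zeta}{\B\xi}}s-\frac{\|\zeta\|^2}{s^2}\le2\|\B\xi\|^2-\frac{\|\zeta\|^2}{2s^2}.
\]
Integrating this and using (\ref{holder}), (\ref{quasi}) and (\ref{basic}), we get
\begin{equation}\label{zest}
\lint{\,\|\zeta\|^2/s+e+\dist(w,\Y^*)^2\,}\le c\mu .
\end{equation}

\emph{Step 3: contraction.}
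Put $\varepsilon=1/(N-1)+c_N/\sqrt H$, with $c_N\ge1$ as in (\ref{Jest}). By (\ref{Jest})--(\ref{zest}), there is a time $t'\in[2t,2t\exp H]$ at which
\[
D(\bar X,X)+\|y-w\|^2+\frac{\|\zeta\|^2}{t'}+e+\dist(w,\Y^*)^2\le c\varepsilon\mu .
\]
Let $\hat y\in\Y_0$ be the projection of $w(t')$ onto $\Y^*$. Then $V_{\hat y}(t')\le c\varepsilon\mu$. By (C1), $\|y(s)-\hat y\|^2\le c\varepsilon\mu$ for all $s\ge t'$. Since $\bar y$ is the limit of the averages of $y$, it follows that $\|\bar y-\hat y\|^2\le c\varepsilon\mu$. Hence both $y(t')$ and $w(t')$ lie within $c\sqrt{\varepsilon\mu}$ of $\bar y$, and so $E(t')\le c\varepsilon\mu$. By (\ref{quasi}), $E(2t\exp H)\le c\varepsilon\mu$.

Choose first $N$ and then $H$ so that $c\varepsilon\le\frac12$ in this last inequality, and put $L=2\exp H$. We have proved that
\[
E(Lt)\le\tfrac12\max\{E(t),t^{-\alpha}\}\qquad\text{for all } t\ge\max\{2,t_N\}.
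\]
Take $\theta>0$ with $2\theta\le\alpha$ and $L^{2\theta}\le2$. Then $(Lt)^{2\theta}E(Lt)\le\max\{t^{2\theta}E(t),1\}$. By induction, $t^{2\theta}E(t)$ is bounded for $t\ge2$, and the theorem follows.
\end{proof}

\begin{theorem}\label{main}
Let $f$ be linear or convex quadratic, and let Assumption \ref{kkt} hold. Let $\frac12\le\gamma<1$, $\sigma_1,\sigma_2>0$, $X^0\succ0$ and $y^0\in\R^m$, and let $\bar X$ be given by (\ref{Xbar}).
\begin{itemize}
\item[(a)] For the solution of the ODE system (\ref{ode}), there are an optimal solution $\bar y$ of (\ref{D}) and $\theta>0$ such that
\[
\|X(t)-\bar X\|+\|y(t)-\bar y\|=O(t^{-\theta}).
\]
\item[(b)] Let $\gamma=\frac34$ and $0<\tau\le\tau_0$, with $\tau_0$ as in Theorem \ref{discrete}. The iterates $X^k$ of (\ref{alg}) are positive definite, and there are an optimal solution $\bar y$ of (\ref{D}) and $\theta>0$, possibly different from those in (a), such that
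\[
\|X^k-\bar X\|+\|y^k-\bar y\|=O(k^{-\theta}).
\]
\item[(c)] The range of $\bar X$ contains the range of every optimal solution of (\ref{P}).
\end{itemize}
\end{theorem}

\begin{proof}
(a) The trajectory is dissipative, so the claim follows from Theorem \ref{decay} and Lemma \ref{kernel}(a).

(b) By Corollary \ref{interp} and Theorem \ref{decay}, $V^k_{\bar y}=O(k^{-2\theta})$. Now use Lemma \ref{kernel}(a) and (\ref{shadow}). Positive definiteness is part of Theorem \ref{discrete}.

(c) Let $X'\in\X^*$, and assume that $\bar X$ is singular, since otherwise there is nothing to prove. Along the trajectory, (\ref{lyap}) and Lemma \ref{kernel}(b) show that $S(t)+cI\succeq0$ and that $\ip{S(t)+cI}{X'}$ is bounded. Let $\Pi(t)$ be the spectral projector of $X(t)$ for its $n-\operatorname{rank}\bar X$ smallest eigenvalues. By (a), $\Pi(t)$ is well defined for large $t$ and tends to the projector $\Pi$ onto the kernel of $\bar X$. These eigenvalues tend to zero, so $S(t)+cI\succeq\lambda(t)\Pi(t)$ with $\lambda(t)\to+\infty$. Hence $\ip{\Pi}{X'}=0$, that is, $X'$ vanishes on the kernel of $\bar X$.
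\end{proof}

\section{An example}

No exponent in Theorem \ref{main} is valid for all problems. To show this we use a chain of constraints of the type familiar from Sturm's work on error bounds \cite{Sturm00}. For $n\ge3$, consider
\begin{equation}\label{ex}
\begin{array}{rl}
\min & X_{nn}\\
{\rm s.t.} & X_{11}=1,\quad X_{jj}=X_{1,j+1}\ \ (2\le j\le n-1),\quad X\succeq0 .
\end{array}
\end{equation}
If $X$ is feasible and $X_{nn}=0$, then successively $X_{n-1,n-1}=\dots=X_{22}=0$. Thus $\bar X=\diag(1,0,\dots,0)$ is the only optimal solution. The vector $y=0$ is a multiplier, so Assumption \ref{kkt} holds.

\begin{theorem}\label{lower}
Let $\gamma=\frac34$ and $X^0=I$. For problem (\ref{ex}), the trajectory satisfies $\|X(t)-\bar X\|\ge t^{-2^{3-n}}/c$ for $t\ge1$. If $0<\tau\le\tau_0$, the iterates of (\ref{alg}) satisfy $\|X^k-\bar X\|\ge k^{-2^{3-n}}/c$ for $k\ge1$.
\end{theorem}

\begin{proof}
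The matrix $S(t)-I-tC$ lies in the range of $\A^*$. Therefore $S_{nn}=1+t$, and $S_{jj}-1=-2S_{1,j+1}$ for $2\le j\le n-1$. By Lemma \ref{kernel}(b), $S_{11}=\ip{S}{\bar X}\le c$. Since $S\succ0$,
\[
(S_{jj}-1)^2\le4S_{11}S_{j+1,j+1}\le cS_{j+1,j+1}.
\]
Going down from $j=n-1$ to $j=2$ gives $S_{22}\le ct^{2^{2-n}}$. By Jensen's inequality, $X_{22}=(S^{-2})_{22}\ge(S_{22})^{-2}$, which proves the first claim.

The same bound holds for $S^k_{22}$ with $t=k\tau$. By (\ref{ind}), $W^k\succeq\frac78(S^k)^{-1}$, so $X^k_{22}\ge(W^k_{22})^2\ge(\frac78)^2(S^k_{22})^{-2}$.
\end{proof}

Linear convergence is also impossible for $\gamma=\frac34$ whenever $\bar X$ is singular. Indeed, $\|S(t)\|\le ct$ for $t\ge1$, so the smallest eigenvalue of $X(t)$ is at least $t^{-2}/c$. This is the order of the errors reported in Table 1 of \cite{QLS}.

\section{Concluding remarks}

A linear or convex quadratic semidefinite program with a primal-dual solution can be solved by iterating one polynomial map, provided that the step size is small enough. The iterates stay inside the cone and tend to a maximal rank solution. This solution is determined by $X^0$ and does not depend on $y^0$, $\sigma_1$, $\sigma_2$ or the step size. The averaged iterates have objective and feasibility errors of order $1/k$. The last iterates of both variables converge at a power rate, with or without strict complementarity.

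The proof gives no explicit value of $\theta$, and it does not cover the general twice differentiable convex objectives allowed on the orthant in \cite{QLS}. No claim is made about practical speed. It would be useful to bound $\theta$ in terms of the singularity degrees of the two optimal sets, and to learn whether a rescaled version of (\ref{alg}) can converge linearly under strict complementarity at the same cost per step.

\end{document}
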